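# The Best Two-Term Kronecker Preconditioner Is Approximable; Three Terms Are NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be Hermitian positive definite of order $n=n_1n_2$, and let $\kappa_r(A)$ be the smallest condition number attainable with a positive definite preconditioner that is a sum of $r$ Kronecker products. For rational input, we give a deterministic polynomial-time algorithm that finds a two-term preconditioner with condition number at most $\kappa_2(A)^c$. The exponent $c$ is a large absolute constant, and the bound involves neither the size nor the conditioning of $A$. Unless P = NP, the exponent cannot be brought arbitrarily close to one. For every fixed $r\ge3$, it is NP-hard to tell whether $\kappa_r(A)$ is below an absolute constant or above $2^n$.

## 1 Introduction

Suppose $A\in\mathbb C^{n\times n}$ is Hermitian positive definite and $n=n_1n_2$. The subject of this paper is the minimization of

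$$\kappa(A,M)=\frac{\lambda_{\max}(M^{-1}A)}{\lambda_{\min}(M^{-1}A)}$$

over Hermitian positive definite matrices

$$M=B_1\otimes C_1+\cdots+B_r\otimes C_r,\qquad B_i\in\mathbb C^{n_1\times n_1},\quad C_i\in\mathbb C^{n_2\times n_2}.$$

The minimum exists by compactness and is denoted by $\kappa_r(A)$. The least number of terms needed to write $M$ is its *Kronecker rank*.

Van Loan and Pitsianis (1993) wanted a preconditioner that reproduces as much of $A$ as possible and can be applied in $O(n^{3/2})$ flops when $n_1\approx n_2$. They took $r=1$ and minimized $\|A-M\|_F$ by means of an SVD. The same budget pays for two terms, because each pair of factors can be diagonalized by a congruence. See Lynch, Rice, and Thomas (1964). The second term matters: the Poisson matrix $T\otimes I+I\otimes T$ has Kronecker rank two.

The Frobenius norm, however, is only a substitute for $\kappa(A,M)$, which is the quantity in the conjugate gradient error bound. The two-term SVD approximation can be indefinite even when $\kappa_2(A)$ is arbitrarily close to one (§6). We therefore ask whether a good Kronecker preconditioner can be found whenever one exists. The answer depends on the number of terms.

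- **Two terms.** For rational $A$, a two-term $M$ with $\kappa(A,M)\le\kappa_2(A)^c$ can be computed in polynomial time, where $c$ is an absolute constant (Theorem 4.4).
- **A power is necessary.** For some $\eta>0$, it is NP-hard to achieve $\kappa_2(A)^{1+\eta}$, even with an additional factor polynomial in $n$ (Theorem 5.1).
- **Three or more terms.** For fixed $r\ge3$, it is NP-hard to achieve $2^nf(\kappa_r(A))$ with $r$ terms, whatever the increasing function $f$ (Theorem 5.2).

The first result is a complexity theorem. Its setup phase solves semidefinite programs of order $n$, and we have not tried to make $c$ small. The factors may be complex. Real data are discussed in §6.

In §2 we reduce the two-term problem to the selection of two slices of $A$. The main tool for selecting them is developed in §3, and the algorithm is completed in §4. The hardness results occupy §5. In §6 we take up the SVD preconditioner, real matrices, and products of more than two factors.

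The closest earlier work is as follows. Concus and Golub (1973) and Sangalli and Tani (2016) obtain separable preconditioners from knowledge of an underlying differential operator. Pazner and Persson (2018) and Voet (2023) obtain two-term preconditioners algebraically, by Frobenius norm approximation. Voet's general eigenvalue estimate involves the condition number of $A$. Dressler, Uschmajew, and Chandrasekaran (2022) use alternating minimization in the spectral norm, whose accumulation points are partial optima.

The condition number itself has been minimized over known subspaces and cones by Gao, Qu, Udell, and Ye (2023) and Jambulapati et al. (2023). Geodesic convexity applies to group orbits, including the case $r=1$. See Doğan, Ergür, and Tsigaridas (2025) and Li (2026). The two-term matrices form neither a convex set nor such an orbit, and we know of no earlier polynomial-time guarantee in terms of $\kappa_2(A)$ alone. Related entrywise fitting problems are shown to be NP-hard by Håstad, Ivansson, and Lagergren (2003) and Gillis and Shitov (2017).

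## 2 Slices of a Two-Term Matrix

The *slices* $A_\rho$ and $A^\sigma$ of a matrix $A$ are defined by linearity from

$$(B\otimes C)_\rho=\operatorname{tr}(\rho C)\,B,\qquad (B\otimes C)^\sigma=\operatorname{tr}(\sigma B)\,C.$$

Up to scaling, these are the updates in the separable least squares method of Van Loan and Pitsianis. For vectors we write $A_v=A_{vv^H}$ and $A^u=A^{uu^H}$. Slicing with a positive semidefinite matrix preserves the semidefinite order $\preceq$.

A *density* is a positive semidefinite matrix of trace one. Slicing with a density does not increase the 2-norm. The *marginals* of a unit vector $\zeta\in\mathbb C^n$ are the densities $\sigma,\rho$ such that, for all $X$ and $Y$,

$$\operatorname{tr}(\sigma X)=\zeta^H(X\otimes I)\zeta,\qquad \operatorname{tr}(\rho Y)=\zeta^H(I\otimes Y)\zeta.$$

If $M$ is Hermitian of Kronecker rank $r$, then its slices $M_\rho$ with $\rho$ Hermitian form a real space of dimension $r$. Taking a basis of this space as the $B_i$ expresses $M$ with $r$ pairs of Hermitian factors.

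For $r=2$ the factors can be taken semidefinite. This is known from Cariello (2014) and De las Cuevas, Drescher, and Netzer (2019). We need the following form.

**Theorem 2.1** *If $M$ is positive definite with Kronecker rank two, then*

$$M=B_1\otimes C_1+B_2\otimes C_2,\qquad B_i\succ0,\quad C_i\succeq0,\quad C_1+C_2\succ0,\tag{1}$$

*and there are vectors $v_1,v_2$ with $v_j^HC_iv_j=\delta_{ij}$.*

*Proof.* The slices $M_v$ with $\|v\|=1$ form a compact set of positive definite matrices. They generate a closed, pointed, two-dimensional cone. Let $B_1=M_{v_1}$ and $B_2=M_{v_2}$ span its extreme rays, and expand $M$ with these left factors. Since $M_v=\sum_i(v^HC_iv)B_i$ is a nonzero element of the cone for every $v\ne0$, the assertions follow. $\square$

It is enough to approximate the two extreme slices. Indeed, given Hermitian $G_1,G_2$ whose span contains a positive definite matrix, the best matching right factors solve the semidefinite program

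$$\min\ t\qquad\text{subject to}\qquad A\preceq G_1\otimes W_1+G_2\otimes W_2\preceq tA,\quad W_i=W_i^H.\tag{2}$$

Using slices of $A$ as the $G_i$ is analogous to the skeleton approximation of Goreinov, Tyrtyshnikov, and Zamarashkin (1997). Here, however, there is a continuum of slices to choose from.

**Notation for §3 and §4.** Put $\kappa=\kappa_2(A)$ and fix an optimal $M$, scaled so that

$$M\preceq A\preceq\kappa M.$$

Until Theorem 4.4 we assume that $M$ has Kronecker rank exactly two and is written as in (1). The algorithms use neither $M$ nor $\kappa$.

We write $x\lesssim y$ if $x\le(2\kappa)^a y$ for an absolute constant $a$, and similarly for the semidefinite order. We write $x\approx y$ if both $x\lesssim y$ and $y\lesssim x$. The symbol $O(y)$ denotes a quantity of norm $\lesssim y$. Unmarked norms are 2-norms.

**Arithmetic.** The entries of $A$ have rational real and imaginary parts, and time is measured in bit operations. Extreme eigenvectors and singular vectors are needed only to the extent that their Rayleigh quotients are within a factor of two of optimal.

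Each semidefinite program below has an explicit strictly feasible point. After a minimized objective is capped, the feasible set has inner and outer radii of polynomial bit length. The ellipsoid method then produces an exactly feasible rational point with objective error $2^{-k}$ in time polynomial in $k$ and the input length. See Grötschel, Lovász, and Schrijver (1988).

## 3 The Product Framework

Call $A$ *balanced* if $B_1+B_2\approx I$ and $C_1+C_2\approx I$. For a balanced matrix we seek densities $\sigma,\rho$ that make $\operatorname{tr}((\sigma\otimes\rho)A)$ nearly as small as $\lambda=\lambda_{\min}(A)$.

The difficulty is visible in the two-term matrix

$$M=\Pi\otimes\Pi'+(I-\Pi)\otimes(I-\Pi')+\epsilon I,$$

where $\Pi$ and $\Pi'$ are orthogonal projections. Its lowest eigenspace is a sum of two product subspaces. A lowest eigenvector of $A$ may have large components in both, in which case its marginals are useless.

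We separate the components with a Kronecker sum $X\otimes I-I\otimes Y$ that is dominated by $A$. This is related to the use of approximate commutants by Maehara and Murota (2011). To avoid a loss that depends on $n$, we optimize over families of Kronecker sums, in the manner of the vector relaxation of Goemans and Williamson (1995).

**Framework 1.**

1. Find a unit vector $\xi$ with $\xi^HA\xi\le2\lambda$.
2. Maximize $\sum_k\|(I\otimes Y_k)\xi\|^2$ over finite families $(X_k,Y_k)$ satisfying
$$\sum_kZ_k^HZ_k\preceq A,\qquad Z_k=X_k\otimes I-I\otimes Y_k,\qquad \xi^H(I\otimes Y_k)\xi=0.\tag{3}$$
3. Let $g$ be a dominant unit right singular vector of the matrix $W$ with columns $(I\otimes Y_k)\xi$. Set $F=I\otimes\sum_kg_kY_k$ and $y=F\xi$.
4. Take $\xi$ as a candidate. If $y\ne0$, also take the normalizations of $y-\gamma\xi$ for the two zeros $\gamma$ of
$$q(t)=t^2-\frac{y^HFy}{y^Hy}\,t-\xi^HFy.$$
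5. Among the marginal pairs $(\sigma,\rho)$ of the candidates, return one that minimizes $\operatorname{tr}((\sigma\otimes\rho)A)$.

Step 2 is a semidefinite program in the Gram matrix of the coordinates of the family. The last condition in (3) makes the map $(X,Y)\mapsto Z$ injective, so the feasible set is bounded. A small multiple of the identity is a strictly feasible Gram matrix.

A feasible family with value at least $\mathrm{opt}/4-\lambda$ will suffice. One is obtained from an $LDL^H$ factorization of a nearly optimal Gram matrix by rounding the square roots of the pivots down. The zeros in Step 4 are needed only to within $\sqrt\lambda$. Thus the framework runs in polynomial time.

**Theorem 3.1** *If $A$ is balanced, then Framework 1 returns densities with*
$$\operatorname{tr}((\sigma\otimes\rho)A)\lesssim\lambda_{\min}(A).$$

*Proof.* **(a) Splitting the eigenvector.** Choose a basis $\{p_i\}$ that is orthonormal for $B_1+B_2$ and diagonalizes the form $B_1$, with diagonal values $s_i\in[0,1]$. Choose $\{p_j'\}$ and $t_j\in[0,1]$ in the same way for $C_1+C_2$ and $C_1$. By balance, the norm of a vector is $\approx$ the norm of its coefficients in the basis $p_i\otimes p_j'$. In this basis the form $M$ is diagonal, with entries

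$$m_{ij}=s_it_j+(1-s_i)(1-t_j).$$

Partition the index pairs into

$$\Omega_1=\{s_i<\tfrac12\le t_j\},\qquad \Omega_2=\{t_j<\tfrac12\le s_i\},\qquad \Omega_0=\text{the rest}.$$

Then $2m_{ij}$ is at least $1$ on $\Omega_0$, at least $s_i+1-t_j$ on $\Omega_1$, and at least $1-s_i+t_j$ on $\Omega_2$. Split $\xi=\xi_0+\xi_1+\xi_2$ accordingly and set

$$H_1=B_1\otimes I+I\otimes C_2,\qquad H_2=B_2\otimes I+I\otimes C_1.$$

These forms are $\approx$ the diagonal forms with entries $s_i+1-t_j$ and $1-s_i+t_j$. Since $\xi^HM\xi\le2\lambda$,

$$\|\xi_0\|^2+\xi_1^HH_1\xi_1+\xi_2^HH_2\xi_2\lesssim\lambda.\tag{4}$$

The subscripts 1 and 2 play symmetric roles, so assume $\|\xi_1\|\ge\|\xi_2\|$. The marginals of any unit vector $\zeta$ satisfy

$$\operatorname{tr}((\sigma\otimes\rho)A)\lesssim\operatorname{tr}(\sigma B_1)+\operatorname{tr}(\rho C_2)=\zeta^HH_1\zeta.$$

It therefore suffices to find a candidate with $\zeta^HH_1\zeta\lesssim\lambda$.

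Let $\Theta=(2\kappa)^{a_0}$, where $a_0$ is a sufficiently large absolute constant. If $\|\xi_2\|^2\le\Theta\lambda$, then $\xi$ is such a candidate, by (4) and $H_1\lesssim I$. Assume from now on that

$$e:=\sqrt\lambda/\|\xi_2\|<\Theta^{-1/2}.\tag{5}$$

None of the implicit exponents below depends on $a_0$.

By (4) and (5), $\|\xi_1\|\approx1$. Let $w=\xi_2-\tau\xi$ be the projection of $\xi_2$ onto $\xi^\perp$. Its components on $\Omega_1$ and $\Omega_2$ give

$$\|w\|\gtrsim|\tau|\,\|\xi_1\|+|1-\tau|\,\|\xi_2\|\ge\|\xi_2\|.$$

Hence $\|w\|\approx\|\xi_2\|$.

**(b) A lower bound for Step 2.** Let $P$ and $Q$ be the coordinate projections, in our two bases, onto $\{s_i\ge\frac12\}$ and $\{t_j<\frac12\}$. The operator $Z=P\otimes I-I\otimes Q$ is zero on $\Omega_1\cup\Omega_2$ and is $\pm1$ on $\Omega_0$. Therefore $Z^HZ\lesssim A$. Also,

$$(I\otimes Q)\xi=\xi_2+O(\sqrt\lambda).$$

Subtract the scalar $\xi^H(I\otimes Q)\xi$ from both $P$ and $Q$, and multiply both by a suitable number $\approx1$. The resulting pair satisfies (3), and its value is $\approx\|w+O(\sqrt\lambda)\|^2$. By (5), the computed family has

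$$\|W\|_F^2\gtrsim\|w\|^2.\tag{6}$$

**(c) The structure of a feasible family.** Consider any family satisfying (3), and put $F_k=I\otimes Y_k$. Let $u$ be a unit eigenvector for the smallest eigenvalue of $B_1$, and let $\alpha_k=u^HX_ku$. For every $v$,

$$(u^H\otimes I)Z_k(u\otimes v)=(\alpha_k-Y_k)v.$$

Consequently,

$$\sum_k(Y_k-\alpha_k)^H(Y_k-\alpha_k)\preceq A^u\lesssim\lambda_{\min}(B_1)I+C_2.$$

Define $\beta_k$ in the same way from $B_2$. Taking Kronecker products with $I$, we find that for all $\zeta$,

$$\sum_k\|(F_k-\alpha_k)\zeta\|^2\lesssim\zeta^HH_1\zeta,\qquad
\sum_k\|(F_k-\beta_k)\zeta\|^2\lesssim\zeta^HH_2\zeta.\tag{7}$$

Now write

$$F_k\xi=\alpha_k\xi+(\beta_k-\alpha_k)\xi_2+(F_k-\alpha_k)(\xi_0+\xi_1)+(F_k-\beta_k)\xi_2$$

and project onto $\xi^\perp$, which contains $F_k\xi$. By (4) and (7),

$$F_k\xi=(\beta_k-\alpha_k)w+r_k,\qquad\sum_k\|r_k\|^2\lesssim\lambda.\tag{8}$$

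Thus $W$ is within $O(\sqrt\lambda)$ of a rank-one matrix in the Frobenius norm. With (5) and (6), this gives $\|y\|\gtrsim\|w\|$.

By the Cauchy–Schwarz inequality, the single pair $(\sum g_kX_k,\sum g_kY_k)$ also satisfies (3). Hence (7) and (8) hold for $F$, with scalars $\alpha,\beta$. Since $\xi^HF\xi=0$, (7) gives $|\alpha|,|\beta|,\|F\|\lesssim1$. We conclude from (4), (7), and (8) that

$$\begin{gathered}
(F-\alpha)\xi_1=O(\sqrt\lambda),\qquad (F-\beta)\xi_2=O(\sqrt\lambda),\\
|\alpha-\beta|\approx1,\qquad\|y\|\approx\|\xi_2\|.
\end{gathered}\tag{9}$$

**(d) Removing one component.** By (4) and (9), $(F-\alpha)(F-\beta)\xi=O(\sqrt\lambda)$. That is,

$$Fy=(\alpha+\beta)y-\alpha\beta\xi+O(\sqrt\lambda).$$

Take inner products with the orthogonal vectors $\xi$ and $y$. It follows that the coefficients of $q(t)-(t-\alpha)(t-\beta)$ are $O(e)$. Thus $q(\beta)=O(e)$ and $|q'(\beta)|\approx1$.

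A quadratic has a zero within $2|q(\beta)/q'(\beta)|$ of $\beta$. For that zero, $\gamma=\beta+O(e)$, and so

$$y-\gamma\xi=(\alpha-\gamma)\xi_1+(\beta-\gamma)\xi_2+O(\sqrt\lambda)
=(\alpha-\gamma)\xi_1+O(\sqrt\lambda).$$

An error of $\sqrt\lambda$ in $\gamma$ does not affect this estimate. The vector has norm $\approx1$, and by (4) its normalization $\zeta$ satisfies $\zeta^HH_1\zeta\lesssim\lambda$. $\square$

## 4 The Two-Term Framework

### 4.1 Balancing

We may replace $(B_i,C_i,v_i)$ by $(B_i/b,\,bC_i,\,v_i/\sqrt b)$ for any $b>0$ without affecting Theorem 2.1. Each right slice selects one such scaling.

**Theorem 4.1** *Let $\sigma\succeq0$ be nonzero, and scale (1) so that $\operatorname{tr}(\sigma B_i)=1$. Put $C=A^\sigma$, and let $\rho$ solve*

$$\min\ \operatorname{tr}(\rho C)\qquad\text{subject to}\qquad\rho\succeq0,\quad A\preceq A_\rho\otimes C\tag{10}$$

*with objective error at most one. Then $C\approx C_1+C_2$ and $A_\rho\approx B_1+B_2$.*

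*Proof.* Slicing gives $C_1+C_2\preceq C\preceq\kappa(C_1+C_2)$. The matrix $\rho_0=\kappa(v_1v_1^H+v_2v_2^H)$ is feasible, because

$$A_{\rho_0}\otimes C\succeq\kappa(B_1+B_2)\otimes(C_1+C_2)\succeq\kappa M.$$

Its value is at most $2\kappa^2$. Hence $\operatorname{tr}(\rho C_i)\le3\kappa^2$, and $A_\rho\preceq3\kappa^3(B_1+B_2)$. In the other direction,

$$B_i\preceq A_{v_i}\preceq(v_i^HCv_i)A_\rho\preceq\kappa A_\rho.\qquad\square$$

### 4.2 Finding the Extreme Slices

One application of Framework 1 finds an extreme slice. Its other output supplies a scaling under which a second application finds the opposite one.

**Framework 2.** Set $\sigma\leftarrow I$. For $k=1,2$:

1. Set $C\leftarrow A^\sigma$, solve (10), and set $B\leftarrow A_\rho$.
2. Find rational $S,T$ with $I\preceq S^HBS\preceq4I$ and $I\preceq T^HCT\preceq4I$.
3. Apply Framework 1 to $(S\otimes T)^HA(S\otimes T)$, obtaining $\tilde\sigma,\tilde\rho$.
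4. Set $\sigma\leftarrow S\tilde\sigma S^H$ and $\rho_k\leftarrow T\tilde\rho T^H$.

**Theorem 4.2** *After relabeling the terms of (1) and multiplying $\rho_1,\rho_2$ by positive scalars, we have $M_{\rho_1}\approx B_1$ and $M_{\rho_2}\approx B_2$. Consequently, (2) has value $\lesssim1$ for the pair $(A_{\rho_1},A_{\rho_2})$.*

*Proof.* Consider either pass, using the scaling of Theorem 4.1 and the coordinates of Step 3. The matrix is then balanced. Put

$$\epsilon=\min_i\lambda_{\min}(B_i),\qquad b_i=\operatorname{tr}(\tilde\sigma B_i),\qquad c_i=\operatorname{tr}(\tilde\rho C_i).$$

We have $\|v_i\|\approx1$. Testing $A$ on $u\otimes v_i$, where $u$ is a lowest eigenvector of $B_i$, shows that $\lambda_{\min}(A)\lesssim\epsilon$. Theorem 3.1 now gives

$$b_1c_1+b_2c_2\lesssim\epsilon,\qquad b_1+b_2\approx1,\qquad c_1+c_2\approx1.$$

Choose $\{i,j\}=\{1,2\}$ with $c_i\ge c_j$. Then $c_i\approx1$, so $b_i\lesssim\epsilon\le b_j$. It follows that $b_j\approx1$ and $c_j\lesssim\epsilon$. In particular, $c_jB_j\lesssim\epsilon I\preceq B_i$. We have shown that

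$$M_{\tilde\rho}\approx B_i,\qquad b_i\lesssim\epsilon,\qquad B_i/b_i\gtrsim I\gtrsim B_j/b_j.\tag{11}$$

Label the terms so that $i=1$ in the first pass. By (11), the scaling used in the second pass has $B_1\gtrsim B_2$. In the coordinates of that pass, therefore, $B_1\approx I$.

If the second pass has $i=2$, it has found $B_2$. If it has $i=1$, then $\epsilon\gtrsim b_1\approx1$. In that case $B_1\approx I\approx B_2$, and it has again found $B_2$.

Finally, $A_{\rho_1}\otimes C_1+A_{\rho_2}\otimes C_2\approx M\approx A$. $\square$

### 4.3 Nearly Exact Problems

Theorem 4.2 gives a bound of the form $(2\kappa)^a$. To remove the factor 2, we add four more pairs of left factors.

**Framework 3.**

1. Set $B=A_I$ and $C=A^I/\operatorname{tr}A$. Change coordinates as in Step 2 of Framework 2, and put $R=A-B\otimes C$.
2. Let $\sigma,\rho$ be the marginals of a dominant unit eigenvector of $R^2$. Let $u,v$ be dominant unit eigenvectors of $(R^2)_\rho$ and $(R^2)^\sigma$.
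3. Use an SVD to find unit $u',v'$ that maximize $|(u'\otimes v')^HR(u\otimes v)|$.
4. Return the pairs $(B,R_z)$ for $z=v\pm v'$ and $z=v\pm\mathrm iv'$, transformed back to the original coordinates.

**Theorem 4.3** *There are absolute constants $\delta_0,a_1>0$ with the following property. If $\delta=\kappa-1\le\delta_0$, then (2) has value at most $1+a_1\delta$ for $(A_{\rho_1},A_{\rho_2})$ or for one of the pairs from Framework 3.*

*Proof.* Since we may assume $\kappa\le2$, all implicit constants are absolute. Scale the terms so that $B_2\preceq B_1\preceq DB_2$, with both bounds sharp. Let $D_0$ be a large absolute constant.

*Suppose $D\ge D_0$.* Write $M_{\rho_i}=g_{i1}B_1+g_{i2}B_2\approx B_i$, where $g_{ij}\ge0$. Testing on the two extreme eigenvectors of the pencil gives

$$g_{11},g_{12},g_{22}\lesssim1,\qquad g_{21}\lesssim1/D,\qquad g_{11}+g_{12}/D\gtrsim1,\qquad g_{21}+g_{22}\gtrsim1.$$

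Thus $\Delta=g_{11}g_{22}-g_{12}g_{21}\approx1$. In the identities

$$B_1=\frac{g_{22}M_{\rho_1}-g_{12}M_{\rho_2}}{\Delta},\qquad
B_2=\frac{g_{11}M_{\rho_2}-g_{21}M_{\rho_1}}{\Delta},$$

each of the two summands for $B_i$ is, up to sign, $\lesssim B_i$. Moreover, $0\preceq A_\rho-M_\rho\preceq\delta M_\rho$. Replacing the slices of $M$ by those of $A$ therefore changes $B_i$ by a matrix between $\pm O(\delta)B_i$. Because $C_i\succeq0$, it changes $M$ by a matrix between $\pm O(\delta)M$, as required.

*Suppose $D<D_0$.* Put $M^\circ=M_I\otimes M^I/\operatorname{tr}M$. Since $M\approx B_1\otimes(C_1+C_2)$, we have $M\approx M^\circ$. Also,

$$\kappa^{-1}M^\circ\preceq B\otimes C\preceq\kappa^2M^\circ.$$

With $b_i=\operatorname{tr}B_i$ and $c_i=\operatorname{tr}C_i$, direct expansion gives

$$M-M^\circ=(b_2B_1-b_1B_2)\otimes(c_2C_1-c_1C_2)/\operatorname{tr}M.$$

In the coordinates of Framework 3 we thus have $A\approx I$ and $R=X\otimes Y+O(\delta)$, with $X,Y$ Hermitian. If $\|R\|$ is at most a large constant times $\delta$, then $B\otimes C$ proves the claim.

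Otherwise $\|R\|\approx\|X\|\|Y\|$ and $R^2=X^2\otimes Y^2+O(\delta\|R\|)$. Since $X^2\otimes Y^2\preceq\|Y\|^2X^2\otimes I$, Step 2 gives $\operatorname{tr}(\sigma X^2)\gtrsim\|X\|^2$. The relation

$$(R^2)^\sigma=\operatorname{tr}(\sigma X^2)\,Y^2+O(\delta\|R\|)$$

then gives $\|Yv\|\gtrsim\|Y\|$. Likewise, $\|Xu\|\gtrsim\|X\|$.

The maximum in Step 3 is therefore $\gtrsim\|R\|$, which forces $|v'^HYv|\gtrsim\|Y\|$. By polarization, one of the four vectors $z$ has $|z^HYz|\gtrsim\|Y\|$. Since $R_z=(z^HYz)X+O(\delta)$,

$$B\otimes C+R_z\otimes\frac{Y}{z^HYz}=A+O(\delta).\qquad\square$$

### 4.4 The Main Result

**Theorem 4.4** *There are an absolute constant $c$ and a deterministic polynomial-time algorithm with the following property. Given $n_1,n_2$ and a Hermitian positive definite $A$ of order $n_1n_2$ with rational real and imaginary parts, it returns a Hermitian positive definite $\hat M=G_1\otimes W_1+G_2\otimes W_2$ such that*

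$$\kappa(A,\hat M)\le\kappa_2(A)^c.$$

*Proof.* The Kronecker rank of $A$ is the rank of the rearrangement $\mathcal R(A)$ of Van Loan and Pitsianis (1993). If it is at most two, return $A$. Otherwise,

$$0<\sigma_3(\mathcal R(A))\le\|A-M\|_F\le\delta\|A\|_F,\qquad\delta=\kappa-1.$$

We can therefore compute a positive $\delta'\le\delta$ of polynomial bit length. Run Frameworks 2 and 3, solve (2) to accuracy $\delta'$ for each of the five pairs, and return the best result. If a pair is linearly dependent, use only its first member. This is a bounded number of polynomial-time steps.

If $M$ has Kronecker rank one, then $M_I\preceq A_I\preceq\kappa M_I$ shows that the left factor $A_I$ alone achieves $\kappa^2$. The computed value is then at most $\kappa^2+\delta\le\kappa^3$.

If $M$ has Kronecker rank two, the computed value is at most $(2\kappa)^a+\delta$ by Theorem 4.2. When $\delta\le\delta_0$, it is also at most $1+(a_1+1)\delta$ by Theorem 4.3. The first bound is at most a fixed power of $\kappa$ when $\delta>\delta_0$, and the second is at most $\kappa^{a_1+1}$. $\square$

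## 5 Hard Problems

In this section $O(\cdot)$ has its usual meaning, with absolute constants. All the matrices that we construct are real. The lower bounds on $\kappa_r$ allow complex preconditioners.

### 5.1 Two Terms

**Theorem 5.1** *There is an $\eta>0$ such that, for every fixed $k$, it is NP-hard to find a two-term positive definite $M$ with $\kappa(A,M)\le n^k\kappa_2(A)^{1+\eta}$. This holds even for diagonal $A$.*

*Proof.* We reduce from satisfiability with at most two positive and at most two negative literals per clause. An instance of 3SAT takes this form when each clause with three literals of the same sign is split by a new variable.

**(a) An auxiliary system.** The system has rows $i$ with unknowns $(a_i,a_i')$ and columns $j$ with unknowns $(b_j,b_j')$. Each unknown is confined to $[0,1]$ unless it is fixed at $0$ or $-5$. Put

$$F_{ij}=\max(a_i+b_j,\ a_i'+b_j').$$

A pair $(i,j)$ may carry one constraint, either $F_{ij}\le1$ or $F_{ij}\ge1$.

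We can impose $a_l\le a_i$ by adding a column $j$ with $b_j'=-5$, together with the constraints $F_{lj}\le1$ and $F_{ij}\ge1$. The same device compares two unknowns of any of the other three kinds.

Include a row and a column whose unknowns are fixed at zero. For each Boolean variable $x$, include a row and a column with the constraints

$$\max(a,a')\ge1,\qquad\max(b,b')\ge1,\qquad\max(a+b,a'+b')\le1.$$

These force $(a,a',b,b')=(x,1-x,1-x,x)$ with $x\in\{0,1\}$.

For each clause, include a row and a column joined by the constraint $F\ge1$. Bound their unknowns $a,b'$ above by the unknowns of the same kinds that represent its positive literals. Bound $a',b$ in the same way using its negative literals. Unknowns for which there is no literal are fixed at zero.

The system is solvable exactly when the formula is satisfiable. Each deduction about a variable or a clause uses a bounded number of inequalities. Hence the formula is satisfiable even if all the constraints and intervals hold only to within a sufficiently small absolute constant.

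**(b) Uniform windows.** We next construct integers $E_{ij}$ so that the system is expressed by

$$E_{ij}-2\le F_{ij}\le E_{ij}\qquad\text{for all }i,j.\tag{12}$$

Let $l_{ij}$ be the value of $F_{ij}$ when all unknowns are at their lower endpoints. Then $F_{ij}\in[l_{ij},l_{ij}+2]$, and $l_{ij}=0$ for every constrained pair. Set $E_{ij}=1$ for an upper constraint, $E_{ij}=3$ for a lower constraint, and $E_{ij}=l_{ij}+2$ otherwise.

To enforce the intervals, let $H=100$. Add rows $r_1,r_2$ and columns $c_1,c_2$ with intended values $(H,-H)$, and primed copies with intended values $(-H,H)$. Set

$$E(r_s,c_t)=E(r_s',c_t')=\begin{cases}2H,&s=t,\\2H+2,&s\ne t,\end{cases}
\qquad E(r_s,c_t')=E(r_s',c_t)=0.$$

If $a_i$ has interval $[l,h]$, set $E(i,c_1)=H+h$ and $E(i,c_2)=H+l+2$. Treat $a_i'$, $b_j$, and $b_j'$ in the same way, using $c_t'$, $r_s$, and $r_s'$ respectively. A solution of the system, together with the intended values, satisfies (12).

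Conversely, suppose that values in $[-\infty,\infty)$ satisfy

$$E_{ij}-2-\eta_0\le F_{ij}\le E_{ij},\qquad 0<\eta_0\le1.\tag{13}$$

If the same term attains the maximum at $(i,j)$ and at $(i^*,j^*)$, then

$$E_{ij}+E_{i^*j^*}-6\le E_{ij^*}+E_{i^*j}.$$

This fails for $(r_s,c_t)$ and $(r'_{s'},c'_{t'})$. After exchanging the terms if necessary, the first term therefore attains the maximum throughout the unprimed $2\times2$ block, and the second does so throughout the primed block.

The inequality also fails for $(i,c_t)$ and $(r_1',c_1')$ when $i$ is an original row. So the first term attains the maximum at $(i,c_t)$. The other three families of entries behave analogously.

In the unprimed block, the diagonal values are at most $2H$ and the off-diagonal values are at least $2H-\eta_0$. The two pairs have equal sums, so all four values are $2H+O(\eta_0)$. Add a constant to every $a$ and subtract it from every $b$ to make $a_{r_1}=H$. Then $a_{r_s}$ and $b_{c_t}$ are all $H+O(\eta_0)$. Do the same for the primed unknowns.

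All the intervals and constraints now hold to within $O(\eta_0)$. Thus, for a small absolute constant $\eta_0$, (13) implies satisfiability.

**(c) The matrix.** For an integer $T>1$, let $A$ be diagonal with entries $T^{E_{ij}}$. If the formula is satisfiable, the diagonal matrix with entries $T^{a_i+b_j}+T^{a_i'+b_j'}$ shows that $\kappa_2(A)\le2T^2$.

Now suppose that $\kappa_2(A)\le T^{2+\eta_0}/2$, and scale an optimal $M$ so that $A/\kappa_2(A)\preceq M\preceq A$. Its factors can be taken semidefinite by Theorem 2.1. The base-$T$ logarithms of their diagonal entries satisfy (13), so the formula is satisfiable.

Take $\eta=\eta_0/4$ and let $T$ be a sufficiently large fixed power of $n$. Then $n^k(2T^2)^{1+\eta}<T^{2+\eta_0}/4$, and the theorem follows. $\square$

### 5.2 Three or More Terms

With two terms, the cone of slices has a segment as its cross section. With three terms, the cross section can be a polygon. We encode a hard problem in the order of its vertices.

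**Theorem 5.2** *There is an absolute constant $\kappa_0$ such that, for each fixed $r\ge3$, it is NP-hard to distinguish*

$$\kappa_r(A)\le\kappa_0\qquad\text{from}\qquad\kappa_r(A)>K$$

*for rational tridiagonal positive definite $A$. The reduction works for every integer $K\ge\kappa_0$ and takes time polynomial in the instance size and $\log K$. The order $n$ does not depend on $K$, and the condition number of $A$ is polynomial in $n$ and $K$.*

In particular, $K$ may be any constant multiple of $2^n$. It may also be any fixed power of $n$, in which case $A$ is polynomially conditioned.

We reduce from the following form of Set Splitting, which is NP-complete (Garey and Johnson 1979). We are given triples of variables, with repetitions allowed, called clauses. We must assign signs to the variables so that no clause has three equal signs.

**The construction.** We form a set of *points*, partitioned into *clusters*.

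- Each variable has a cluster consisting of one ordered pair of points.
- Each occurrence of a variable has a *relay* cluster, also consisting of one ordered pair.
- Each clause has a cluster $\{p_1,p_2,p_3\}$. The pairs $(p_1,p_2)$, $(p_2,p_3)$, $(p_3,p_1)$ correspond to its three occurrences.

Each relay pair is joined by one *link* to its variable pair and by another to its clause pair.

Number the clusters $1,\dots,m$, and let $c(j)$ be the cluster of point $j$. Put $\epsilon=(a_2mK)^{-2}$ and $\delta=\epsilon^2$, where $a_2$ is a large absolute integer. Define

$$e(j,a)=\begin{cases}c(j)-a,&c(j)\ne a,\\ \delta,&c(j)=a.\end{cases}$$

We take $A=\bigoplus_jA_j$, so that the points index the left Kronecker factor. Each $A_j$ is the direct sum of the following blocks.

1. The scalar $1$.
2. For each cluster $a$, the scalar $e(j,a)^2$.
3. For each link joining $(p,p')$ in cluster $a$ to $(w,w')$ in cluster $b$, the matrix $S_jN_jS_j$. Here $S_j=\operatorname{diag}(e(j,a),e(j,b))$,
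$$N_p=N_w=\begin{bmatrix}1+\epsilon&-1\\-1&1+\epsilon\end{bmatrix},\qquad
N_{p'}=N_{w'}=\begin{bmatrix}1+\epsilon&1\\1&1+\epsilon\end{bmatrix},$$
and $N_j=I$ for all other points.

**Lemma 5.3** *If the instance has a solution, then $\kappa_3(A)\le\kappa_0$ for an absolute constant $\kappa_0$.*

*Proof.* We assign a position $s_j$ to each point so that the *spacing* $s_{p'}-s_p$ of each pair has the sign of its variable. A variable cluster uses the positions $\pm1$. A clause cluster uses $-1,0,1$, which is possible because its three signs are not all equal. A relay uses $\pm32$ if its clause pair has spacing $\pm1$, and $\pm4$ if that spacing is $\pm2$.

For a polynomial $\pi(t)$ of degree at most two, define

$$\phi_j(\pi)=\pi(c(j))+\delta s_j\pi'(c(j))+\delta^2s_j^2\pi''/16.$$

If $L(t)$ is a symmetric matrix of such polynomials, then $M=\bigoplus_j\phi_j(L)$ has Kronecker rank at most three. We choose $L$ block by block.

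For the scalar blocks, use $1$ and $(t-a)^2+\delta^2$. The latter gives $\delta^2(1+s_j^2/8)$ on cluster $a$ and $e(j,a)^2(1+O(\delta))$ elsewhere.

For a link, let $d_a,d_b$ be its two spacings, which have the same sign. Put $\mu_a=2/d_a$, $\mu_b=2/d_b$, and $\theta=\mu_a\mu_b$. By our choice of positions, $\theta\in\{\frac1{32},\frac1{16},\frac14\}$. Begin with

$$L(t)=\begin{bmatrix}|\mu_a|(t-a)^2&\mu_a|\mu_b|(t-a)(t-b)\\
\mu_a|\mu_b|(t-a)(t-b)&|\mu_b|(t-b)^2\end{bmatrix},$$

and put $\hat N_j=S_j^{-1}\phi_j(L)S_j^{-1}$. Up to $O(\delta)$, this matrix equals

$$\begin{bmatrix}|\mu_a|&\pm\theta\\ \pm\theta&|\mu_b|\end{bmatrix}\ \text{ if }c(j)\notin\{a,b\},\qquad
\begin{bmatrix}|\mu_a|s_j^2/8&\mu_a|\mu_b|s_j\\ \mu_a|\mu_b|s_j&|\mu_b|\end{bmatrix}\ \text{ if }c(j)=a.\tag{14}$$

We now make two adjustments. Adding bounded multiples of

$$\frac{\delta(t-a)(t-b)}{a-b}\qquad\text{and}\qquad\frac{\delta^2(t-b)^2}{(a-b)^2}$$

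to $L_{11}$ adds a prescribed bounded affine function of $s_j$ to $(\hat N_j)_{11}$ on cluster $a$. Adding a bounded multiple of $\delta(t-b)^2/(a-b)$ to $L_{12}$ and $L_{21}$ adds a prescribed constant to the off-diagonal entries there. All other effects on the matrices $\hat N_j$ are $O(m^2\delta)$.

Let $z_j=\mu_a(s_j-(s_p+s_{p'})/2)$, so that $z_p=-1$ and $z_{p'}=1$. The adjustments allow us to arrange that, on cluster $a$,

$$\hat N_j=|\mu_b|\begin{bmatrix}1+\epsilon+\dfrac{z_j^2-1}{8\theta}&z_j\\ z_j&1\end{bmatrix}+O(m^2\delta).\tag{15}$$

Make the corresponding adjustments for cluster $b$, with the two coordinates exchanged.

It remains to compare $\hat N_j$ with $N_j$. The first matrix in (14) is positive definite because its determinant is $\theta-\theta^2$. At $z_j=\pm1$, the bracketed matrix in (15) has quadratic form $(x_1\pm x_2)^2+\epsilon x_1^2$, so it lies between $N_j/3$ and $N_j$.

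At the third point of a clause cluster, the bracketed matrix has determinant

$$\epsilon+\Big(\frac1{8\theta}-1\Big)(z_j^2-1).$$

If the clause pair has spacing $\pm1$, then $\theta=\frac1{16}$ and $z_j=\pm3$, so this is $8+\epsilon$. If the spacing is $\pm2$, then $\theta=\frac14$ and $z_j=0$, so it is $\frac12+\epsilon$.

The entries are bounded in all these cases, and the errors $O(m^2\delta)$ are a small fraction of $\epsilon$. Hence every block of $M$ lies between two absolute positive multiples of the corresponding block of $A$. $\square$

For the converse, consider real symmetric matrices $M_j$ with the same block structure as the $A_j$. By the *rank of the family* we mean the rank of the array whose $j$th row lists the entries of $M_j$.

**Lemma 5.4** *If a family of rank at most three satisfies $A_j/K\preceq M_j\preceq A_j$ for all $j$, then the instance has a solution.*

*Proof.* Divide each $M_j$ by its first scalar block, which lies in $[1/K,1]$. The resulting matrices $P_j$ lie in an affine plane and satisfy

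$$A_j/K\preceq P_j\preceq KA_j.\tag{16}$$

Their entries are affine functions on this plane.

*The $P_j$ are distinct vertices of a convex polygon.* Choose a link that contains $j$, say in its cluster $a$. Let $x=S_j^{-1}(1,\pm1)^T$, with the sign chosen so that $x^TS_jN_jS_jx=2\epsilon$. For any other point $i$ of cluster $a$, we have $x^TS_iN_iS_ix\ge2$.

If $i$ is outside cluster $a$, then the first component of $S_ix$ has modulus at least $1/\delta$, and the second has modulus at most $m$. So again $x^TS_iN_iS_ix\ge2$. By (16), evaluating the link block at $x$ defines an affine function that is at most $2K\epsilon$ at $P_j$ and at least $2/K$ at all the other points. Since $K^2\epsilon<1$, the claim follows.

*Each cluster consists of consecutive vertices.* The scalar block for cluster $a$ is at most $K\delta^2$ on that cluster and at least $1/K$ elsewhere. Thus a line separates the cluster from the other points.

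List the vertices in order around the polygon, starting between two clusters. Call a pair $(p,p')$ positive if $p$ precedes $p'$, and negative otherwise. The three pairs of a clause cannot all have the same sign, because they form a directed cycle.

*Linked pairs have the same sign.* Let the link block of $P_j$ be $S_j\hat N_jS_j$. For $j\in\{p,p',w,w'\}$, evaluate $\hat N_j$ at $(1,1)^T$ and $(1,-1)^T$. By (16), one value is at least $4/K$ and the other is at most $2K\epsilon$. Their difference shows that $(\hat N_j)_{12}$ has the sign of $(N_j)_{12}$.

Multiplication by $S_j$ on both sides scales this entry by $\delta(a-b)$ on cluster $a$ and by $\delta(b-a)$ on cluster $b$. The off-diagonal entry of the link block therefore has one sign at $p,w'$ and the opposite sign at $p',w$. Hence the segments $P_pP_{w'}$ and $P_{p'}P_w$ are disjoint.

If the two pairs had opposite signs, the four vertices would occur in the cyclic order $p,p',w',w$ or its reverse. The two segments would then be crossing diagonals, a contradiction.

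The signs of the variable pairs therefore solve the instance. $\square$

*Proof of Theorem 5.2.* Suppose that $M$ has Kronecker rank at most $r$ and $A/K\preceq M\preceq A$. Write $M$ with Hermitian factors. The left factors have real diagonals, so the real parts of the diagonal blocks of $M$ form a family of rank at most $r$. This family obeys the same bounds. Lemmas 5.3 and 5.4 thus prove the theorem for $r=3$.

For $r=3+k$, construct $A$ with $4K$ in place of $K$, and add $k$ new points and $k$ new scalar blocks. Let $\tau>0$ be small. At each old point, the new scalars equal $\tau$. At each new point, the old blocks are those of $\tau A_1$. The $l$th new scalar at the $i$th new point is $1$ if $i=l$ and $\tau$ otherwise.

If the instance has a solution, extend the matrix of Lemma 5.3 by the same rule. Its array has rank at most three and contains a column of ones. The extended array would still have rank at most three if its $k\times k$ corner were filled with $\tau^2$. Hence its rank is at most $3+k$, and the bound $\kappa_0$ is retained.

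Conversely, suppose that the extended matrix has $\kappa_r\le K$, and form the associated array of rank at most $r$. If $k\tau\le1/(2K)$, its corner has an inverse of norm at most $2K$. The Schur complement of the corner has rank at most three. It differs entrywise from the old part of the array by at most $2kK\tau^2\|A\|$.

Choose $\tau$, inverse polynomial in $m$ and $K$, so that also

$$4kK\tau^2\|A\|\le\lambda_{\min}(A)/(2K).$$

The Schur complement is then a family of symmetric matrices between $A_j/(2K)$ and $2A_j$. After division by two, Lemma 5.4 applies with $4K$.

The assertions about size and conditioning follow from the choices of $\epsilon$, $\delta$, and $\tau$. $\square$

## 6 Consequences for Preconditioning

We first show that the Frobenius norm does not give Theorem 4.4. Let $A=\operatorname{diag}(\operatorname{vec}G)$, where

$$G=\begin{bmatrix}1&\epsilon&1\\ \epsilon&1&1\\1&1&2+\eta\end{bmatrix},\qquad 0<\epsilon<1,\quad\eta>0.$$

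Replacing the last entry by $2/(1+\epsilon)$ makes $G$ singular. Hence $\kappa_2(A)\le(1+\eta/2)(1+\epsilon)$.

The best two-term approximation of $A$ in the Frobenius norm comes from the rank-two truncated SVD of $G$. At $\epsilon=0$, the smallest eigenvalue $\mu$ of $G$ is positive and simple, with eigenvector $z=(1,1,\mu-1)^T$. The $(1,2)$ entry of the truncation is then $-\mu/\|z\|^2<0$. By continuity, the SVD preconditioner is indefinite for all sufficiently small $\epsilon>0$.

Next, suppose that $A$ is real. Scale the output of Theorem 4.4 so that

$$A^{-1}\preceq\hat M^{-1}\preceq\kappa_2(A)^cA^{-1}.$$

Taking real parts preserves these inequalities. Thus $\operatorname{Re}(\hat M^{-1})$ is a real symmetric approximate inverse with the same guarantee. It is applied to a real vector by one solve with $\hat M$. After the factor pairs have been diagonalized, this costs $O(n(n_1+n_2))$ flops.

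Finally, the algorithm applies to separable operators in $d$ dimensions, which have the form

$$M=\sum_{k=1}^dB_1\otimes\cdots\otimes B_{k-1}\otimes K_k\otimes B_{k+1}\otimes\cdots\otimes B_d.\tag{17}$$

**Corollary 6.1** *Let $A$ be rational and Hermitian positive definite, with the orders of the $d$ factors given. Suppose that $\kappa(A,M)\le\kappa$ for an unknown positive definite $M$ of the form (17). Then $d$ calls to the algorithm of Theorem 4.4 and the exact solution of $d$ definite generalized eigenproblems produce a nonsingular $P=P_1\otimes\cdots\otimes P_d$ with*

$$\kappa\big(P^HAP,\ \operatorname{diag}(P^HAP)\big)\le\kappa^{2cd}.$$

*Proof.* When factor $k$ is separated from the others, (17) has Kronecker rank at most two. Theorem 4.4 therefore gives a two-term matrix $M_k$ for that splitting, which we scale so that $M_k\preceq A\preceq\kappa^cM_k$. Let $P_k$ diagonalize its two factors in position $k$, and put $\tilde A=P^HAP$.

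Let $\mathcal D_k$ delete the entries whose row and column indices differ in position $k$. This map preserves the semidefinite order and fixes $P^HM_kP$. Consequently,

$$\kappa^{-c}\tilde A\preceq\mathcal D_k(\tilde A)\preceq\kappa^c\tilde A.$$

Apply these inequalities successively, and note that $\mathcal D_1\cdots\mathcal D_d(\tilde A)=\operatorname{diag}(\tilde A)$. $\square$

Two questions remain open. One is the best exponent in Theorem 4.4, which Theorem 5.1 bounds away from one unless P = NP. The other is whether, for sparse $A$, a guarantee of the same kind can be obtained at a setup cost close to that of a single two-term solve.
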